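# A Sharp Minimax Threshold for the Choice of Neighbors in Gaussian Markov Random Field Models of Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Markov random field model predicts each gray level by a linear combination of the gray levels at certain lags, called its neighbors. We determine how strong the neighbors must be, in the worst case, to be identified from one image of $n=N^d$ pixels, $d\ge2$. We assume that the coefficients are the same at all interior pixels and that the true lags lie among $p$ candidate pairs. The spectrum may be unbounded or nonintegrable, every candidate may be a neighbor, and the gray levels on the border are arbitrary. We give a closed-form estimate of the coefficients that is exactly unbiased when the lags are at most a small constant times $N$. Suppose further that the lags are $o(N/\sqrt{\ln N})$ and $p\to\infty$. Then thresholding this estimate finds any $m$ pairs of neighbors whose coefficients, divided by the maximum of the reciprocal spectrum, exceed $(1+\varepsilon)(\sqrt{2\ln p}+\sqrt{2\ln m})/\sqrt n$. With $1-\varepsilon$ in place of $1+\varepsilon$, every decision rule fails on some field, provided $m\le p/2$ and $m=o(n/\ln^2n)$.

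## 1. INTRODUCTION

Gaussian random fields are standard models for texture and standard priors for image restoration. Before such a model is used, one must decide on which other pixels a given pixel depends. Kashyap, Chellappa, and Ahuja [1] posed this as a decision problem. They proposed a penalized likelihood rule based on Whittle's spectral approximation [2], and confined the search to subsets of the eight nearest pixels.

Three features of images make the unrestricted problem difficult. First, a texture can have neighbors at long lags, so the candidates may be nearly as numerous as the pixels. Second, strong correlations require coefficients on or near the boundary of the stationary region, where the spectral density is very large or has poles [3, 4]. Third, the edge of the image cannot be ignored. It biases Whittle's estimate even for well-behaved stationary fields [5], and near that boundary its influence reaches across the whole picture.

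Earlier work falls into three groups.

(1) *Penalized criteria for stationary Gaussian fields.* Selection from a fixed list of neighborhoods is treated in [1, 6, 7]. The closest work is that of Verzelen [8], who allows a growing list and proves oracle inequalities for prediction on a torus. His bounds involve the largest eigenvalue of the covariance matrix, and so deteriorate near the boundary of the stationary region.

(2) *Pseudo-likelihood criteria for finitely many gray levels.* These are consistent without mixing assumptions [9, 10]. The results cited allow a fixed list, or lags up to a fractional power of $\ln N$. They use a positive lower bound on all conditional probabilities, which a Gaussian field does not have.

(3) *Gaussian graphical models.* From many independent images, an arbitrary sparse graph can be recovered with no assumption on the condition number [11]. Polynomial-time methods are known for attractive and walk-summable models [12], and the general case is listed as open in [13]. These methods do not use translation invariance and do not apply to one image.

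In this paper we handle the three difficulties together. We construct an unbiased estimate of the coefficients and a decision rule that runs in polynomial time. For lags that are $o(N/\sqrt{\ln N})$, the rule attains the minimax threshold stated in the abstract, including its constant. The hardest fields turn out to be those close to white noise. On the scale used here, long-range dependence and edge effects cost nothing to first order. To our knowledge, no such threshold was known for Gaussian fields without a bound on the condition number, even up to a constant factor.

The main step is a lower bound on the least eigenvalue of the matrix of lagged products of the image. The usual argument compares this matrix with its expectation. That is not available here, since the matrix need not concentrate and its expectation need not exist. We use integration by parts and the fact that linear filters commute.

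Section 2 defines the model and the estimate. Section 3 gives the decision rules, and Section 4 their properties, including optimality. Section 5 returns to the simultaneous models of [1]. Section 6 discusses the sources of the method and its limits. The longer proofs are in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm or the size of a set, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants written $c$ or $C$, with or without subscripts, are positive and depend only on $d$.

## 2. AN UNBIASED ESTIMATE OF THE COEFFICIENTS OF A RANDOM FIELD MODEL

We observe $y(s)$ on the grid $\Omega=\{1,\dots,N\}^d$, where $d\ge2$ and $n=N^d$. Fix an integer $R$ with $1\le R<N/2$, and put

$$r=R/N,\qquad B=\{-R,\dots,R\}^d,\qquad W=\{s:\ s+B\subset\Omega\}.$$

We call $W$ the interior and $\Omega\setminus W$ the frame. The candidate set $D\subset B\setminus\{0\}$ contains at most one lag from each pair $\pm q$. Write $p=|D|$ and $\nu=2p+1$, so that $\nu\le|B|\le\min(n,3^dr^2n)$.

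A model is specified by its *reciprocal spectrum*

$$\mu(\lambda)=\mu_0+2\sum_{q\in D}\mu_q\cos(q^T\lambda),\qquad \mu\ge0,\quad\mu\not\equiv0. \tag{2.1}$$

Set $\mu_{-q}=\mu_q$, and set all other coefficients to zero. The image *obeys* the model if, given the frame, the interior has density proportional to

$$\exp\Big[-\tfrac12\sum_{s,s'\in\Omega}\mu_{s-s'}\,y(s)y(s')\Big]. \tag{2.2}$$

The law of the frame is arbitrary. Given all other pixels, an interior pixel $y(s)$ is normal with variance $1/\mu_0$ and mean $-\mu_0^{-1}\sum_{q\in D}\mu_q[y(s+q)+y(s-q)]$. The neighbor set and the scale of the model are

$$Q=\{q\in D:\mu_q\ne0\},\qquad \Lambda=\max_\lambda\mu(\lambda).$$

Since $\mu>0$ almost everywhere, the matrix $\Theta=(\mu_{s-s'})_{s,s'\in W}$ satisfies $0\prec\Theta\preceq\Lambda I$, and (2.2) is a proper density. Since $|\mu_q|\le\mu_0$,

$$\mu_0\le\Lambda\le(2|Q|+1)\mu_0. \tag{2.3}$$

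The minimum of $\mu$, which governs the condition number, appears in none of our bounds.

EXAMPLE 1. *The four-neighbor model.* Let $\mu=\mu_0(1-2\phi\cos\lambda_1-2\phi\cos\lambda_2)$ with $|\phi|\le1/4$. At $\phi=1/4$ no stationary field exists, but (2.2) still applies. Any fixed discrete harmonic function, however large, may then be added to the image without leaving the model.

EXAMPLE 2. *Simultaneous models.* Let $y$ be a centered stationary Gaussian field with spectral density $1/\mu$. Then $\sum_q\mu_qy(s+q)$, summed over all lags, has covariance 1 with $y(s)$ and 0 with every other pixel, so $y$ obeys (2.2). This covers the models of [1],

$$y(s)+\sum_{q\in S}\phi_q\,y(s+q)=\sqrt\rho\,u(s),\qquad \mu(\lambda)=\rho^{-1}\Big|1+\sum_{q\in S}\phi_qe^{iq^T\lambda}\Big|^2, \tag{2.4}$$

where $u$ is standard Gaussian white noise. The stability condition of [1] is $|\sum\phi_qe^{iq^T\lambda}|<1$ for all $\lambda$. It gives $\Lambda\le4\mu_0$, however small the margin of stability.

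### Expression for the Estimate

Let $Z$ be the matrix with rows indexed by $W$, columns indexed by $\{0\}\cup D$, and entries

$$Z_{s,0}=y(s),\qquad Z_{s,q}=[y(s+q)+y(s-q)]/\sqrt2 .$$

Put $\theta_0=\mu_0$ and $\theta_q=\sqrt2\mu_q$ for $q\in D$. The gradient of minus the logarithm of (2.2) with respect to the interior pixels is

$$e=Z\theta,\qquad e\sim\mathcal N(0,\Theta)\ \text{ given the frame.} \tag{2.5}$$

Let $G=(Z^TZ)^{-1}$ and $\Pi=ZGZ^T$. We define $\hat\theta$ as the divergence of the columns of $ZG$:

$$\hat\theta_q=\sum_{s\in W}\frac{\partial (ZG)_{s,q}}{\partial y(s)}. \tag{2.6}$$

To make this explicit, let $A_q$ be the Jacobian matrix of column $q$ of $Z$ with respect to the interior. Thus $A_0=I$, and for $q\in D$ the matrix $A_q$ has entries $1/\sqrt2$ where $s-s'=\pm q$ and zeros elsewhere. Differentiation gives

$$\hat\theta=G\Big[\big(\operatorname{tr}[(I-\Pi)A_q]\big)_q-Z^T\sum_qA_q(ZG)_{\cdot,q}\Big], \tag{2.7}$$

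where $q$ runs over $\{0\}\cup D$. We set $\hat\mu_0=\hat\theta_0$ and $\hat\mu_q=\hat\theta_q/\sqrt2$, and define $\hat\mu(\lambda)$ as in (2.1).

THEOREM 1. *There are constants $c_1,C_1$ such that, for every image obeying (2.1)–(2.2) and every integer $k\ge1$ with $r\sqrt k\le c_1$, the matrix $Z^TZ$ is almost surely invertible and*

$$\mathbf E\|G\|^k\le|B|\,\big[(1+C_1r\sqrt k)\,\Lambda/n\big]^k. \tag{2.8}$$

THEOREM 2. *Under the conditions of Theorem 1 with $k\ge2$, put $\eta=n^{2/k}(1+C_1r\sqrt k)$.*

(a) *$\mathbf E\hat\theta=\theta$, and $\operatorname{Var}(a^T\hat\theta)\le(2+\nu/n)\,\eta^2\Lambda^2/n$ for every unit vector $a$.*

(b) *There is an event $\mathcal G$ of probability at least $1-1/n$ such that, for every unit vector $a$ and every $x>0$,*

$$\Pr\Big\{\mathcal G,\ \ |a^T(\hat\theta-\theta)|>\frac{\sqrt2\,\eta\Lambda}{\sqrt n}\Big(\sqrt{(2+\nu/n)x}+x\sqrt{\nu/n}\Big)\Big\}\le2e^{-x}. \tag{2.9}$$

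The proofs are in Appendices I and II.

*Comments.* (1) Suppose that

$$R=o\big(N/\sqrt{\ln N}\big). \tag{2.10}$$

With $k=\lceil\sqrt{\ln N}/r\rceil$ we have $k/\ln N\to\infty$ and $kr^2\to0$. Hence $\eta\to1$. Also $\nu\ln n/n\to0$. In particular, $\operatorname{Var}\hat\mu_q\le(1+o(1))\Lambda^2/n$ for $q\in D$, uniformly over all models and frames.

(2) Suppose only that $r\le c_1/2$. With $k=\lfloor c_1^2/r^2\rfloor$ we have $\eta\le CN^{Cr^2}$. Take $x=2\ln n$ in (2.9), and use $\sqrt{\nu/n}\le Cr$ and $r\sqrt{\ln n}\le n^{r^2}$. With probability at least $1-3/n$,

$$\max_{q\in\{0\}\cup D}|\hat\mu_q-\mu_q|\le CN^{Cr^2}\Lambda\sqrt{\ln n/n}. \tag{2.11}$$

## 3. DECISION RULES FOR THE CHOICE OF NEIGHBORS

Let $\hat\Lambda$ be the maximum of $\hat\mu(\lambda)$ over the $n$ Fourier frequencies $\lambda=2\pi j/N$, $j\in\Omega$. Fix $\varepsilon\in(0,1)$. The decision rule is

$$\hat Q=\Big\{q\in D:\ |\hat\mu_q|>(1+\varepsilon)\,\hat\Lambda\sqrt{2\ln p/n}\Big\}. \tag{3.1}$$

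For $1\le m\le p$, let $\mathcal C(m,\kappa)$ be the class of all image laws that obey (2.1)–(2.2) with $|Q|\le m$ and $|\mu_q|\ge\kappa\Lambda$ for every $q\in Q$. Put

$$\kappa^*=\frac{\sqrt{2\ln p}+\sqrt{2\ln m}}{\sqrt n}. \tag{3.2}$$

The quantities $R$, $D$, and $m$ may vary with $N$.

THEOREM 3. *Assume (2.10) and $p\to\infty$. Then*

$$\sup_{\mathcal C(m,(1+2\varepsilon)\kappa^*)}\Pr\{\hat Q\ne Q\}\longrightarrow0 .$$

*Proof.* All the following estimates are uniform over the class. Bernstein's inequality bounds each partial derivative of $\mu$ by $R\Lambda$. Hence the maximum of $\mu$ over the Fourier frequencies is at least $(1-\pi dr)\Lambda$.

Each value $\mu(\lambda)$ equals $a^T\theta$ for a vector with $|a|^2\le\nu$. Apply (2.9) with $x=2\ln n$ at every Fourier frequency. Since $\nu\ln n/n\to0$, we get $\hat\Lambda=(1+o(1))\Lambda$ with probability tending to one.

Next apply (2.9) to each $q\in D$ with $x=\ln p+\sqrt{\ln p}$, and to each $q\in Q$ with $x=\ln m+\sqrt{\ln p}$. Outside an event of probability at most $1/n+4e^{-\sqrt{\ln p}}$,

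$$\max_{q\in D}|\hat\mu_q-\mu_q|\le(1+o(1))\frac{\Lambda\sqrt{2\ln p}}{\sqrt n},\qquad
\max_{q\in Q}|\hat\mu_q-\mu_q|\le\frac{\Lambda}{\sqrt n}\Big(\sqrt{2\ln m}+o(\sqrt{\ln p})\Big).$$

The first bound excludes every $q\notin Q$. The second gives $|\hat\mu_q|\ge(1+2\varepsilon-o(1))\Lambda\sqrt{2\ln p/n}$ for every $q\in Q$, so all these lags are included. ∎

### A Rule for Longer Lags

If the exact threshold is not required, the lags may be a fixed fraction of the side of the image.

COROLLARY 1. *There is a constant $c_2$ such that, for $R\le c_2N$, the rule*

$$\hat Q=\{q\in D:|\hat\mu_q|>n^{-1/4}\hat\mu_0\}$$

*has error probability at most $3/n$ for all large $N$. This holds uniformly over images obeying (2.1)–(2.2) with $|Q|\le n^{1/8}$ and $|\mu_q|\ge2n^{-1/4}\mu_0$ on $Q$.*

*Proof.* Choose $c_2\le c_1/2$ so that $N^{Cr^2}\le n^{1/16}$ in (2.11). By (2.3), the right side of (2.11) is then at most $C\mu_0n^{-5/16}\sqrt{\ln n}=o(n^{-1/4}\mu_0)$. ∎

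## 4. PROPERTIES OF THE DECISION RULE

*Optimality.* The constant in (3.2) cannot be lowered, even by a rule that knows $m$ and has unlimited computing time.

THEOREM 4. *Assume (2.10), $p\to\infty$, $1\le m\le p/2$, and $m\ln^2n=o(n)$. For every sequence of decision rules $\tilde Q$ and every $\varepsilon\in(0,1)$,*

$$\sup_{\mathcal C(m,(1-\varepsilon)\kappa^*)}\Pr\{\tilde Q\ne Q\}\longrightarrow1 .$$

The proof, in Appendix III, uses only periodic homogeneous fields whose spectra tend uniformly to a constant. Restricting attention to such well-conditioned fields would therefore not lower the threshold.

The worst-case variance in Comment (1) is also optimal. In the periodic model at $\mu\equiv\Lambda$, the Fisher information for $\mu_q$, $q\in D$, is $n/\Lambda^2$. By the Cramér–Rao inequality, every unbiased estimate has variance at least $\Lambda^2/n$ there.

*Generality.* The rule needs no knowledge of $m$, $\Lambda$, or the law of the frame. The ratio $|\mu_q|/\mu_0$ is the absolute partial correlation at lag $q$. By (2.3), the strength condition in Theorem 3 holds whenever the nonzero partial correlations exceed $(1+2\varepsilon)(2m+1)\kappa^*$ in absolute value. For the models of [1], the factor $2m+1$ may be replaced by 4.

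*Transitivity.* The rule minimizes the single score

$$\sum_{q\in D\setminus Q'}n\hat\mu_q^2/\hat\Lambda^2+2(1+\varepsilon)^2|Q'|\ln p$$

over all $Q'\subset D$. Pairwise comparisons by this score are transitive, as [1] requires.

*Computation.* Formula (2.7) takes $O(np^2)$ arithmetic operations. No likelihood is maximized, and the $2^p$ neighborhoods are not enumerated.

## 5. SPECIAL CASE (SIMULTANEOUS MODELS)

The set $S$ in (2.4) is not determined by the law of the image, since $S$ and $-S$ give the same spectra. One can only ask for a smallest set that represents the field. Say that a finite set $S\subset\mathbb Z^d\setminus\{0\}$ *represents* $\mu$ if the formula for $\mu$ in (2.4) holds for some real $\phi$ and some $\rho>0$. No stability condition is imposed on $\phi$ here.

Let $\mathcal M(S)$ be the set of functions $|\sum_{q\in S\cup\{0\}}a_qe^{iq^T\lambda}|^2$ with real $a_q$. Consider the sets $S$ of nonzero lattice points in the convex hull of $\hat Q\cup(-\hat Q)$, with $\hat Q$ from (3.1). Accept $S$ if some member of $\mathcal M(S)$ has all its Fourier coefficients within $n^{-1/4}$ of those of $\hat\mu$. Let $\hat S$ be a smallest accepted set.

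COROLLARY 2. *Let $\mu$ be fixed and of the form (2.4), and let the image obey (2.2). Let $D$ contain one lag from every pair in $B\setminus\{0\}$, with $R\to\infty$ subject to (2.10). With probability tending to one, $\hat S$ represents $\mu$ and has the least size among all subsets of $\mathbb Z^d$ that do.*

*Proof.* By Theorem 3 and (2.11), with probability tending to one we have $\hat Q=Q$ and all coefficient errors are $o(n^{-1/4})$. The sets examined then form a fixed finite list. Each $\mathcal M(S)$ is closed, because the constant coefficient of a member is $\sum a_q^2$. For large $N$, the accepted sets are therefore exactly the listed sets with $\mu\in\mathcal M(S)$.

Let $S_0$ be a smallest representing set, and let $K$ be the convex hull of $S_0\cup\{0\}$. The Newton polytope of a product is the sum of the Newton polytopes of its factors. Thus the Newton polytope of $\mu$ is $K-K\supset K$, and $S_0$ is listed and accepted. Hence $|\hat S|\le|S_0|$.

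If the expression for $\mu$ in $\mathcal M(\hat S)$ had $a_0=0$, translating its support would give a representing set smaller than $S_0$. So $a_0\ne0$, and $\hat S$ represents $\mu$. ∎

## 6. DISCUSSION

Several parts of the method have precedents. If the terms of (2.7) that involve $\Pi$ or the last sum are dropped, what remains is $|W|$ times the first column of $G$. This is the score matching estimate [14], and the ratios of its entries give the least-squares, or pseudo-likelihood, estimate [6, 15]. The dropped terms remove its bias exactly.

The use of a divergence as an unbiased estimate appears in Haff's identity for the Wishart law [16] and in Rugh's formula for temperature [17]. Appendix II uses the finite-dimensional form of Ramer's change of variables [18] and a case of Wedin's identity for pseudo-inverses [19]. The expression (3.2) is the known threshold for selecting among independent normal means [20]. The comparison of maxima in Appendix III follows [21, 22].

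Theorem 1 is related to smoothed analysis, which bounds the least singular value of an arbitrary matrix perturbed by independent Gaussian entries [23]. Our matrix has about $np$ entries but only $n$ random variables, and the bound must have the right leading constant. Equation (I.5) below, which expresses the commutation of two filters, takes the place of independence.

The results have limits. The field must be Gaussian and observed without noise, with no constant term in its conditional mean. The threshold is a worst-case one, and weaker neighbors may be detectable in a particular strongly correlated field. For lags outside the range (2.10) we prove only the bound (2.11), without the exact constant. Corollary 2 concerns a fixed model and is not uniform.

## APPENDIX I

We prove Theorem 1, conditionally on the frame. Write $M=|B|$ and extend $y$ by zero outside $\Omega$. For a filter $h$ on $B$, put

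$$(h\star z)(s)=\sum_{q\in B}h(q)z(s+q),\qquad (h*z)(s)=\sum_{q\in B}h(q)z(s-q).$$

By Parseval's identity, $|h\star z|=|h*z|$. With $\partial_u=\partial/\partial y(u)$, integration by parts gives

$$\mathbf E[e(u)\Psi]=\mathbf E\,\partial_u\Psi,\qquad u\in W, \tag{I.1}$$

for smooth $\Psi$ that has polynomial growth together with its derivatives.

*Step 1. A trace identity.* Let $\chi:\mathbb Z^d\to[0,1]$ be such that $s+B\subset W$ whenever $\chi(s)>0$. Define matrices with columns indexed by $B$:

$$Y_{s,q}=\chi(s)y(s+q),\qquad U_{s,q}=\chi(s)e(s+q),\qquad V=Y^TY+\delta I,\quad\delta\ge0.$$

Let $h_1,\dots,h_M$ be orthonormal eigenvectors of $V$, with eigenvalues $\ell_i$. The vectors $z_i=Yh_i=\chi\,(h_i\star y)$ are orthogonal, and $|z_i|^2\le\ell_i$. Put $w_{ij}=|h_j\star(\chi z_i)|^2$. Since the $h_j$ form an orthonormal basis,

$$\sum_jw_{ij}=M|\chi z_i|^2\le M\ell_i. \tag{I.2}$$

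Let $\varphi(x)$ be an integer power of $x$, with $\delta>0$ if the power is negative. Write $\varphi_{ij}$ for its divided difference at $\ell_i,\ell_j$, taken to be the derivative if they coincide. We claim that

$$\Big|\mathbf E\operatorname{tr}[U^TY\varphi(V)]-|\chi|^2\,\mathbf E\operatorname{tr}\varphi(V)\Big|\le\mathbf E\sum_{i,j}|\varphi_{ij}|(w_{ij}+w_{ji}). \tag{I.3}$$

Indeed, the matrices $Y_u=\partial_uY$ are constant, $U=\sum_{u\in W}e(u)Y_u$, and $\sum_uY_u^TY_u=|\chi|^2I$. By (I.1), the difference on the left of (I.3) is the expectation of

$$\sum_u\operatorname{tr}[Y_u^TY\,\partial_u\varphi(V)]=\tfrac12\sum_u\operatorname{tr}[\partial_uV\,\partial_u\varphi(V)]=\tfrac12\sum_{i,j}\varphi_{ij}\sum_u(h_i^T\partial_uV\,h_j)^2 .$$

Now $h_i^T\partial_uV\,h_j=(h_j*(\chi z_i))(u)+(h_i*(\chi z_j))(u)$. The last sum over $u$ is therefore at most $2(w_{ij}+w_{ji})$, which proves (I.3).

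*Step 2. Moments of $U$.* The calculation of Step 1 also applies to standard white noise $\xi$ on the torus $\mathbb Z_N^d$, with every site interior, $\chi=1$, and $\delta=0$. There $U=Y=X(\xi)$, where $X(\xi)_{s,q}=\xi(s+q)$. Since filters commute, $w_{ij}=|h_j\star h_i\star\xi|^2=w_{ji}$.

For $\varphi(x)=x^{k-1}$ with $k\ge2$, we have $0\le\varphi_{ij}\le\frac{k-1}2(\ell_i^{k-2}+\ell_j^{k-2})$. Thus (I.2) and (I.3) give, on the torus,

$$\mathbf E\operatorname{tr}V^k\le[n+2(k-1)M]\,\mathbf E\operatorname{tr}V^{k-1}.$$

As $\mathbf E\operatorname{tr}V=Mn$, it follows that $\mathbf E\operatorname{tr}[X(\xi)^TX(\xi)]^k\le M(n+2kM)^k$.

Return to the given field. Extend $e$ by zero to $\Omega$ and regard $\Omega$ as a torus. Then $U^TU\preceq X(e)^TX(e)$. The covariance of $e$ is at most $\Lambda I$, so $\sqrt\Lambda\,\xi$ has the law of $e$ plus an independent centered Gaussian vector. The map $v\mapsto\operatorname{tr}[X(v)^TX(v)]^k$ is convex, being a power of a Schatten norm. Jensen's inequality yields

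$$\mathbf E\operatorname{tr}(U^TU)^k\le M[\Lambda(n+2kM)]^k. \tag{I.4}$$

*Step 3. Commutation near the edge.* In the given field $w_{ij}$ need not equal $w_{ji}$, and we must bound the defect. Let $\underline\chi(s)=\min_{q\in B}\chi(s+q)$ and

$$b(s,q)=\frac{\chi(s+q)^2-\underline\chi(s)^2}{\chi(s+q)},$$

with $b(s,q)=0$ if $\chi(s+q)=0$. Then $0\le b(s,q)\le\min\{1,\,2[\chi(s+q)-\underline\chi(s)]\}$. Define

$$(K_jz)(s)=\sum_{q\in B}h_j(q)b(s,q)z(s+q),\qquad \beta=\max_q\sum_sb(s,q)^2 .$$

By construction, $h_j\star(\chi z_i)=\underline\chi^2\,(h_j\star h_i\star y)+K_jz_i$. The first term on the right is symmetric in $i$ and $j$. Hence

$$h_j\star(\chi z_i)=h_i\star(\chi z_j)+K_jz_i-K_iz_j, \tag{I.5}$$

and so $w_{ij}\le3(w_{ji}+|K_jz_i|^2+|K_iz_j|^2)$.

Take $\delta>0$. The vectors $z_i/\sqrt{\ell_i}$ are orthogonal with norm at most one, and the $h_i$ are an orthonormal basis. These two facts give, respectively,

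$$\sum_i\frac{|K_jz_i|^2}{\ell_i}\le\|K_j\|_F^2\le\beta,\qquad \sum_i|K_iz_j|^2=\sum_{s,q}b(s,q)^2z_j(s+q)^2\le M\ell_j .$$

Together with (I.2), they imply that for every $j$ and every image,

$$\sum_{i:\,\ell_i\ge\ell_j}\frac{w_{ij}+w_{ji}}{\ell_i}\le7M+3\beta. \tag{I.6}$$

*Step 4. Negative moments.* Take $\varphi(x)=x^{-k}$. If $\ell_i\ge\ell_j$, then $|\varphi_{ij}|\le k\ell_i^{-1}\ell_j^{-k}$. By (I.6), the right side of (I.3) is at most $2k(7M+3\beta)\,\mathbf E\operatorname{tr}V^{-k}$. Put

$$n_1=|\chi|^2-2k(7M+3\beta).$$

Using Hölder's inequality and $\sum_i|Uh_i|^{2k}\le\operatorname{tr}(U^TU)^k$, we obtain

$$n_1\mathbf E\operatorname{tr}V^{-k}\le\mathbf E\operatorname{tr}[U^TYV^{-k}]\le\mathbf E\sum_i|Uh_i|\,\ell_i^{1/2-k}\le\big[\mathbf E\operatorname{tr}(U^TU)^k\big]^{\frac1{2k}}\big[\mathbf E\operatorname{tr}V^{-k}\big]^{1-\frac1{2k}}.$$

All terms are finite because $\delta>0$. If $n_1>0$, then (I.4) gives

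$$\mathbf E\operatorname{tr}V^{-k}\le M\big[\Lambda(n+2kM)/n_1^2\big]^k. \tag{I.7}$$

*Step 5. Choice of $\chi$.* Let $t(s)$ be the distance in the maximum norm from $s$ to $\mathbb Z^d\setminus\Omega$. Put $L=R\sqrt k$ and

$$\chi(s)=\min\{1,\,(t(s)-2R)_+/L\}.$$

If $\chi(s)>0$, then $s+B\subset W$. At most $2d\,xN^{d-1}$ sites of $\Omega$ have $t(s)\le x$, so $|\chi|^2\ge n(1-6d\,r\sqrt k)$.

Next, $b\le4R/L=4/\sqrt k$, and $b(s,q)$ vanishes unless $s\in\Omega$ and $t(s)\le3R+L$. Hence $k\beta\le128d\,r\sqrt k\,n$. Finally, $kM\le3^dkr^2n\le3^dr\sqrt k\,n$ when $r\sqrt k\le1$.

For small enough $c_1$, it follows that $n_1>0$ and $(n+2kM)/n_1^2\le(1+C_1r\sqrt k)/n$. Let $\delta\downarrow0$ in (I.7). By monotone convergence, $Y^TY$ is almost surely invertible and $\mathbf E\operatorname{tr}(Y^TY)^{-k}$ is at most the right side of (2.8).

To finish, let $X_W=(y(s+q))_{s\in W,\,q\in B}$. Then $X_W^TX_W\succeq Y^TY$, and $Z=X_WJ$ for a matrix $J$ with orthonormal columns. Therefore $\|G\|^k\le\operatorname{tr}(Y^TY)^{-k}$. ∎

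## APPENDIX II

We prove Theorem 2, again conditionally on the frame. Put $g=\|G\|$ and $\gamma=\eta\Lambda/n$. Theorem 1 gives $\mathbf Eg^k\le\gamma^k/n$. Hence $\mathbf Eg\le\gamma$ and $\mathbf Eg^2\le\gamma^2$, and the open set $\mathcal G=\{g<\gamma\}$ has probability at least $1-1/n$.

Fix a unit vector $a$, and regard $F=ZGa$ as a vector field on $\mathbb R^W$. By (2.5) and (2.6),

$$F^Te=a^T\theta,\qquad \operatorname{div}F=a^T\hat\theta,\qquad |F|^2=a^TGa\le g. \tag{II.1}$$

*Derivatives.* Let primes refer to a second image with the same frame, and suppose $Z$ and $Z'$ have full column rank. Split $F'$ into $(I-\Pi)F'+\Pi F'$ and use $Z'^TF'=a$. This gives

$$F'-F=(I-\Pi)(Z'-Z)G'a-ZG(Z'-Z)^TF'. \tag{II.2}$$

The two terms are orthogonal. We have $\|ZG\|^2=g$, and $\|Z'-Z\|\le\sqrt\nu\,|y'-y|$ because $\sum_q\|A_q\|^2\le\nu$. Hence, for any two points of $\mathcal G$,

$$|F'-F|\le\gamma\sqrt{2\nu}\,|y'-y|. \tag{II.3}$$

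By (II.2), the Jacobian matrix of $F$ is

$$H=(I-\Pi)\sum_q(Ga)_qA_q-\sum_q(ZG)_{\cdot,q}(A_qF)^T. \tag{II.4}$$

Taking its trace gives (2.7). The $A_q$ are orthogonal in the Frobenius inner product and satisfy $\|A_q\|_F^2\le n$. So the first term of (II.4) has squared Frobenius norm at most $ng^2$. That of the second is at most $g\sum_q|A_qF|^2\le\nu g^2$. Their ranges are orthogonal, and therefore

$$\|H\|_F^2\le(n+\nu)g^2. \tag{II.5}$$

*Part (a).* The Jacobian matrix of $e$ is $\Theta$. For a smooth vector field $F$ with Jacobian matrix $H$ and polynomially bounded derivatives, one and two applications of (I.1) give, respectively,

$$\mathbf E[F^Te-\operatorname{div}F]=0,\qquad \mathbf E(F^Te-\operatorname{div}F)^2=\mathbf E[F^T\Theta F+\operatorname{tr}H^2]. \tag{II.6}$$

Apply these identities to $Z(Z^TZ+\delta I)^{-1}a$. Formula (II.4) holds for this field with $G$ replaced everywhere by $(Z^TZ+\delta I)^{-1}$. Its length is at most $\sqrt g$, and its Jacobian matrix has Frobenius norm at most $(\sqrt n+\sqrt\nu)g$. Since $\mathbf Eg^2<\infty$, dominated convergence as $\delta\downarrow0$ gives (II.6) for $F=ZGa$.

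By (II.1) and (II.5), $a^T\hat\theta$ is thus unbiased, with variance at most

$$\sigma^2:=\Lambda\gamma+(n+\nu)\gamma^2\le(2+\nu/n)\,\eta^2\Lambda^2/n .$$

*Part (b).* Put $\alpha=\gamma\sqrt{2\nu}$ and take $0<t<1/\alpha$. By (II.3), the map $y\mapsto y-tF(y)$ is injective on $\mathcal G$, and $\|H\|\le\alpha$ there. In particular, its Jacobian determinant is positive. Let $f$ be the normalized density (2.2). A change of variables gives

$$1\ge\int_{\mathcal G}f(y-tF)\det(I-tH)\,dy=\mathbf E\Big[1_{\mathcal G}\exp\big(tF^Te-\tfrac12t^2F^T\Theta F\big)\det(I-tH)\Big].$$

On $\mathcal G$ we have $|\operatorname{tr}H^j|\le\alpha^{j-2}\|H\|_F^2$ for $j\ge2$. The logarithmic series then yields

$$\ln\det(I-tH)\ge-t\operatorname{tr}H-\frac{t^2\|H\|_F^2}{2(1-t\alpha)} .$$

With (II.1) and (II.5), this proves

$$\mathbf E\big[1_{\mathcal G}\exp\big(t\,a^T(\theta-\hat\theta)\big)\big]\le\exp\frac{t^2\sigma^2}{2(1-t\alpha)} .$$

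Markov's inequality with $t=\sqrt{2x}/(\sigma+\alpha\sqrt{2x})$ gives

$$\Pr\{\mathcal G,\ a^T(\theta-\hat\theta)>\sigma\sqrt{2x}+\alpha x\}\le e^{-x}.$$

The same holds for $-a$, and (2.9) follows. ∎

## APPENDIX III

We prove Theorem 4 by showing that the Bayes rule fails for a suitable prior.

*The prior.* Put $\kappa=(1-\varepsilon/2)\kappa^*$. Choose independent uniform signs $\zeta_q$, $q\in D$, and independently a uniform subset $Q\subset D$ of size $m$. Set

$$\mu(\lambda)=1+2\kappa\sum_{q\in Q}\zeta_q\cos(q^T\lambda),\qquad \omega=8\kappa\sqrt{m\ln n}.$$

The hypotheses imply $\omega\to0$. By Hoeffding's inequality, $|\mu-1|\le\omega/2$ at all Fourier frequencies with probability at least $1-2/n$. For large $N$, Bernstein's inequality then gives $\max_\lambda|\mu-1|\le\omega$.

Call $(\zeta,Q)$ admissible if $\max_\lambda|\mu-1|\le2\omega$, and condition the prior on admissibility. Let $B_q$ be $\zeta_q$ times the sum of the shifts by $q$ and $-q$ on the torus $\mathbb Z_N^d$. Thus $\|B_q\|\le2$ and $\operatorname{tr}B_qB_{q'}=2n\delta_{qq'}$. Let

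$$y\sim\mathcal N(0,\Sigma),\qquad \Sigma^{-1}=I+\kappa\sum_{q\in Q}B_q .$$

This image obeys (2.2). Since $\Lambda\le1+2\omega$, its law lies in $\mathcal C(m,(1-\varepsilon)\kappa^*)$ for large $N$.

Reveal the signs to the decision maker. The rule with least average error then maximizes the likelihood over admissible sets. Fix $(\zeta,Q)$ with $\max|\mu-1|\le\omega$. Exchanging one $q\in Q$ for one $q'\notin Q$ changes $\mu$ by at most $4\kappa\le\omega$, so the new set is admissible. It suffices to show that, with probability tending to one uniformly in such $(\zeta,Q)$, some exchange strictly increases the likelihood.

*The likelihood of an exchange.* Put $T_q=(\operatorname{tr}\Sigma B_q-y^TB_qy)/(2\sqrt n)$ and $\Gamma=\kappa(B_{q'}-B_q)$. Then $\|\Gamma\|\to0$, $\|\Gamma\|_F^2=4n\kappa^2$, and $\|\Sigma-I\|\to0$. The change in log likelihood is

$$-\tfrac12y^T\Gamma y+\tfrac12\ln\det(I+\Sigma\Gamma)=\kappa\sqrt n\,\big[T_{q'}-T_q-(1+o(1))\kappa\sqrt n\big], \tag{III.1}$$

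where the $o(1)$ term is deterministic and uniform in $q,q'$.

*The extremes of $T$.* Gaussian integration by parts gives

$$\mathbf E[T_q\Psi(T)]=\sum_{q'}\mathbf E[\tau_{qq'}\,\partial_{q'}\Psi(T)],\qquad \tau_{qq'}=\frac{y^TB_q\Sigma B_{q'}y}{2n}.$$

Here $\mathbf E\tau_{qq'}=\delta_{qq'}+O(\omega)$ and $\operatorname{Var}\tau_{qq'}\le C/n$. The $L^8$ norm of a centered Gaussian quadratic form is at most an absolute constant times its $L^2$ norm. There are at most $n^2$ pairs $(q,q')$, so

$$\mathbf E\max_{q,q'}|\tau_{qq'}-\delta_{qq'}|\le\Delta:=C(\omega+n^{-1/4})\longrightarrow0 .$$

Let $\xi$ be an independent standard normal vector indexed by $D$. Differentiating $\mathbf E\Psi(\sqrt t\,T+\sqrt{1-t}\,\xi)$ in $t$ and integrating by parts gives

$$|\mathbf E\Psi(T)-\mathbf E\Psi(\xi)|\le\tfrac12\Delta\,\sup_x\sum_{q,q'}|\partial_q\partial_{q'}\Psi(x)|.$$

For a nonempty set $D'\subset D$, take

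$$\Psi(x)=\psi\Big(v^{-1}\ln\sum_{q\in D'}e^{vx_q}-\sqrt{2\ln|D'|}\Big),\qquad \psi(x)=\sqrt{1+x^2},\quad v=\sqrt{\ln p/\Delta}.$$

The absolute values of the second derivatives of $\Psi$ sum to at most $1+2v$. The logarithmic term is within $v^{-1}\ln p$ of $\max_{D'}x_q$. Also $\mathbf E|\max_{D'}\xi_q-\sqrt{2\ln|D'|}|\le C$. It follows that

$$\mathbf E\Big|\max_{q\in D'}T_q-\sqrt{2\ln|D'|}\Big|\le C+C\sqrt{\Delta\ln p}=o(\sqrt{\ln p}).$$

The same argument applies to $-T$. Use it for $T$ on $D\setminus Q$, which has at least $p/2$ elements, and for $-T$ on $Q$. With probability tending to one,

$$\max_{q'\notin Q}T_{q'}-\min_{q\in Q}T_q\ge(1-\varepsilon/4)\big(\sqrt{2\ln p}+\sqrt{2\ln m}\big).$$

Since $\kappa\sqrt n=(1-\varepsilon/2)(\sqrt{2\ln p}+\sqrt{2\ln m})$, the quantity (III.1) is then positive for some exchange. The Bayes error tends to one, and so does the worst-case error of every rule. ∎
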